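# On the Convex Hull of Consistent Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistent path problem asks for one path in each of several binary decision diagrams, with the paths agreeing on every shared variable. For diagrams that follow a common variable order, Lozano, Bergman, and Smith showed that cuts indexed by the extreme points of one polyhedron complete the linear relaxation of the network-flow model to its integer hull. Their argument passes through a maximum flow problem, strong duality, a path decomposition, and a proof that the capacities are saturated. This paper gives a short proof of the same theorem that uses none of these steps. A violated cut is written down from the nearest point of the hull, and shortest-path distances certify it. As the theorem implicitly requires, extreme points are taken with the potential of the root fixed at zero.

**Keywords.** Decision diagrams; Consistent paths; Convex hull; Cutting planes

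## 1 Introduction

This paper concerns the polyhedral structure of the *consistent path problem* (CPP). An instance is a collection of *binary decision diagrams* (BDDs) over shared variables. A solution selects a root-to-terminal path in each BDD so that no variable receives two different values.

Bergman and Ciré (2016) model the problem with one unit flow per BDD and equations that link the flows. Lozano, Bergman, and Smith (2020) determine the convex hull of this model when the BDDs are *order associated* (OA), that is, when they follow a common variable order. This result, their Theorem 4, is the foundation of their cutting-plane algorithm. Theorem numbers and comparisons here refer to their preprint of March 24, 2018.

Their proof begins with a fractional extreme point that satisfies all the cuts. Strong duality supplies a unit flow in the intersection of the BDDs, subject to capacities that are shared among arcs. The flow is decomposed into paths, the capacities are argued to be saturated, and the point is recovered as a convex combination of integer solutions. Capacitated flows also underlie the convex hull result of Castro et al. (2022) for a single BDD in the original variables. Vásquez et al. (2026) likewise dualize flow models to obtain cuts for bilevel programs.

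We argue in the opposite direction and construct no flow in the intersection BDD. Let $y$ be the arc vector of a relaxed solution outside the hull, and let $z$ be the nearest arc vector in the hull, supposing that the hull is nonempty. Then $\mathbf 1+z-y$, suitably scaled, is the coefficient vector of a cut that $y$ violates.

The ingredients are classical. The nearest-point calculation is the usual proof of the separating hyperplane theorem. Nonnegative lengths under which every path has length at least one come from blocking theory (Fulkerson 1971), and the use of distances as node potentials is standard (Schrijver 2003). For decision diagrams, Becker et al. (2005) and Davarnia and van Hoeve (2021) obtain valid inequalities from optimal-path computations, and Tjandraatmadja and van Hoeve (2019) obtain them from polarity. Our contribution is to combine these ideas into a proof of the convex hull theorem for OA collections that:

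1. replaces the maximum flow problem, strong duality, path decomposition, and saturation argument by two inner-product identities and the triangle inequality; and
2. cites only the attainment of a linear minimum at an extreme point. This fact is needed because the theorem is stated in terms of extreme points, and the original proof relies on it as well.

Section 2 recalls the definitions. Section 3 states and proves the theorem, and Section 4 concludes.

## 2 Preliminaries and Definitions

Table 1 collects the notation introduced below.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $A$ | Disjoint union of the arc sets of $B_1,\dots,B_K$ |
| $S$, $R$ | Feasible sets of the flow model and of its linear relaxation |
| $Y$ | Projection of $S$ onto the arc variables |
| $\hat B$ | Intersection BDD, with root $\mathbf r$ and true terminal $\mathbf t$ |
| $\hat\Lambda(a)$ | Arcs of $A$ associated with arc $a$ of $\hat B$ |
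| $\mathbf 1$ | All-ones vector in $\mathbb R^A$ |

### 2.1 Binary Decision Diagrams

A BDD $B_k$ is a digraph whose nodes lie in $m_k+1\ge 2$ layers, with each arc leading from one layer to the next. The first layer consists of the root $\mathbf r_k$. The last contains the true terminal $\mathbf t_k$ and possibly a false terminal. Each arc is a *zero-arc* or a *one-arc*, and at most one arc of each kind leaves any node.

The first $m_k$ layers are associated with distinct variables among $x_1,\dots,x_n$, so a path from $\mathbf r_k$ to $\mathbf t_k$ assigns values to those variables. A collection $B_1,\dots,B_K$ is OA if the variables can be indexed so that the indices increase from layer to layer in every $B_k$. We fix such an indexing.

We may assume that every variable occurs in some BDD. A variable that occurs in none only multiplies both sides of Theorem 1 by the interval $[0,1]$.

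### 2.2 The Network-Flow Reformulation

Write $\delta^+(u)$ and $\delta^-(u)$ for the arcs leaving and entering node $u$. If $x_i$ occurs in $B_k$, let $A^1_{ki}$ be the set of one-arcs leaving its layer. The *network-flow reformulation* (NFR) has binary variables $x_i$ and $y_a$, $a\in A$, and the following constraints for each $k$:

$$
\begin{aligned}
&\sum_{a\in\delta^+(\mathbf r_k)}y_a=\sum_{a\in\delta^-(\mathbf t_k)}y_a=1,\\
&\sum_{a\in\delta^+(u)}y_a=\sum_{a\in\delta^-(u)}y_a &&\text{for each node } u\ne\mathbf r_k,\mathbf t_k \text{ of } B_k,\\
&x_i=\sum_{a\in A^1_{ki}}y_a &&\text{for each variable } x_i \text{ of } B_k.
\end{aligned}
$$

Let $S$ be its feasible set and $Y$ the projection of $S$ onto $y$. Let $R$ be the relaxation in which all variables range over $[0,1]$.

On $R$, the last group of equations expresses $x$ as a linear function of $y$. Moreover, one unit of flow leaves each nonterminal layer of each BDD, so

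$$
\mathbf 1^\top y=M:=m_1+\dots+m_K\qquad\text{for all }(x,y)\in R. \tag{1}
$$

### 2.3 The Intersection BDD

The *intersection BDD* $\hat B$ traverses $B_1,\dots,B_K$ simultaneously. It is built layer by layer from the root $\mathbf r=(\mathbf r_1,\dots,\mathbf r_K)$.

Consider a node $(u_1,\dots,u_K)$ in layer $i\le n$ and a value $b\in\{0,1\}$. If $x_i$ occurs in $B_k$, the OA property places $u_k$ in the layer of $x_i$, and we advance $u_k$ along its $b$-arc. The other coordinates stay unchanged. If all the required arcs exist, $\hat B$ has an arc $a$ to the resulting tuple in layer $i+1$, and $\hat\Lambda(a)\subseteq A$ is the set of arcs just followed.

The true terminal is $\mathbf t=(\mathbf t_1,\dots,\mathbf t_K)$, kept as an isolated node if it is never reached. Every other node is reachable from $\mathbf r$. Merging or deleting the remaining nodes of the last layer affects nothing below. Lozano et al. first pad the BDDs so that each contains every variable, which is a special case of this construction.

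Given $\lambda\in\mathbb R^A$, assign to each arc $a$ of $\hat B$ the *length*

$$
\ell_\lambda(a)=\sum_{a'\in\hat\Lambda(a)}\lambda_{a'}.
$$

A binary unit flow in a BDD is a path. Hence a vector $q\in Y$ marks the arcs followed by an assignment that leads every $B_k$ to $\mathbf t_k$. These assignments correspond exactly to the $\mathbf r$–$\mathbf t$ paths of $\hat B$, and the sets $\hat\Lambda(a)$ along such a path partition the marked arcs. Therefore

$$
\text{the lengths of the }\mathbf r\text{–}\mathbf t\text{ paths of }\hat B\text{ are exactly the numbers }\lambda^\top q,\quad q\in Y. \tag{2}
$$

## 3 A Convex Hull Formulation

The cuts of Lozano et al. come from the polyhedron $D$ of pairs $(\lambda,\pi)$, with one *potential* $\pi_u$ for each node $u$ of $\hat B$, that satisfy

$$
\pi_v\le\pi_u+\ell_\lambda(a)\quad\text{for each arc } a \text{ of }\hat B\text{ from } u \text{ to } v, \tag{3a}
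$$

$$
\pi_{\mathbf r}=0,\qquad \pi_{\mathbf t}\ge1,\qquad \lambda\ge0. \tag{3b}
$$

Let $\Psi'$ be the set of $\lambda$-components of the extreme points of $D$.

The original system requires $\pi_{\mathbf t}-\pi_{\mathbf r}\ge1$ and leaves $\pi_{\mathbf r}$ free. It is invariant under adding a constant to all potentials, so it has extreme points only after that constant is fixed. Setting $\pi_{\mathbf r}=0$ does this without changing the feasible vectors $\lambda$.

With this normalization, $D$ contains no line. Indeed, the direction $(\lambda',\pi')$ of such a line would have $\lambda'=0$ and $\pi'_{\mathbf r}=\pi'_{\mathbf t}=0$ by (3b). By (3a), $\pi'$ would then agree at the two ends of each arc, and reachability from $\mathbf r$ would force $\pi'=0$.

We use the following textbook fact (Bertsimas and Tsitsiklis 1997, Theorems 2.6 and 2.8): *if a nonempty polyhedron contains no line, then any linear function bounded below on it attains its minimum at an extreme point.*

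**Theorem 1** (Lozano et al., Theorem 4). *For every OA collection of BDDs,*

$$
\operatorname{conv}(S)=\{(x,y)\in R:\ \lambda^\top y\ge1\ \text{ for all }\lambda\in\Psi'\}.
$$

*Proof.* Let $(\lambda,\pi)\in D$. Summing (3a) along an $\mathbf r$–$\mathbf t$ path shows that its length is at least $\pi_{\mathbf t}-\pi_{\mathbf r}\ge1$. By (2), the cuts hold on $S$, which proves the inclusion $\subseteq$.

Conversely, let $(x,y)\in R\setminus\operatorname{conv}(S)$. Since $x$ is a linear function of $y$ on $R$, we have $y\notin\operatorname{conv}(Y)$. We first find $\lambda\ge0$ such that

$$
\lambda^\top y<1\qquad\text{and}\qquad\lambda^\top q\ge1\ \text{ for all } q\in Y. \tag{4}
$$

If $Y$ is empty, take $\lambda=0$. Otherwise, let $z$ be the point of $\operatorname{conv}(Y)$ nearest to $y$ in the Euclidean norm, and set

$$
c=\mathbf 1+z-y\ \ge\ 0.
$$

By (1), the vectors $y$, $z$, and all $q\in Y$ have the same coordinate sum. Hence

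$$
c^\top(z-y)=\|z-y\|^2>0,\qquad c^\top(q-z)=(z-y)^\top(q-z)\ge0,
$$

where the last inequality holds because $\|z+s(q-z)-y\|^2$ is minimized over $s\in[0,1]$ at $s=0$. Thus $0\le c^\top y<c^\top z\le c^\top q$, and $\lambda=c/(c^\top z)$ satisfies (4).

Now let $\pi_u$ be the shortest-path distance from $\mathbf r$ to $u$ under the lengths $\ell_\lambda$, with $\pi_{\mathbf t}=1$ if $\mathbf t$ is isolated. The triangle inequality gives (3a), while (2) and (4) give $\pi_{\mathbf t}\ge1$. So $(\lambda,\pi)\in D$.

The linear function $(\lambda,\pi)\mapsto\lambda^\top y$ therefore takes a value below one on $D$. It is nonnegative on $D$, so it attains its minimum at an extreme point. The point $(x,y)$ violates the cut given by that extreme point. □

To illustrate the construction, let $B_1$ encode $x_1=x_2$ by the paths $(a_1,a_3)$ for $00$ and $(a_2,a_4)$ for $11$. Let $B_2$ encode $x_1+x_2\le1$ by the paths $(a_5,a_7)$, $(a_5,a_8)$, and $(a_6,a_9)$ for $00$, $01$, and $10$. Only $00$ is consistent, so $Y$ consists of the single point $z=(1,0,1,0,1,0,1,0,0)$. The relaxation also contains the point with $x=(\tfrac12,\tfrac12)$ and $y=\tfrac12(1,1,1,1,1,1,0,1,1)$. Before passing to an extreme point, the proof produces

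$$
\lambda=\tfrac1{13}(3,1,3,1,3,1,4,1,1),
$$

for which $\lambda^\top z=1$ and $\lambda^\top y=7/13$.

## 4 Conclusion and Future Work

The convex hull theorem for OA collections rests on two properties of the model. By (1), adding $\mathbf 1$ to the separating direction $z-y$ makes it nonnegative and preserves the separation. By (2), shortest-path distances extend the scaled vector to a point of $D$. The OA property is needed only to construct $\hat B$.

The nearest point is used here only to prove that a violated cut exists, and we make no computational claim. Whether approximate nearest points yield useful cuts in practice is a question for future work.
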